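# Robust Simulation with Normal Inputs: Estimating the Parametric Worst Case with a Dimension-Free Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

When the mean and covariance of a normal input are uncertain, the worst-case performance of a simulation model is the value of a non-convex problem. A standard remedy enlarges the parametric ambiguity set to a full divergence ball. In this paper we ask how many simulation runs the parametric problem itself requires. We consider a black-box output in $[0,1]$ and all $k$-dimensional normal distributions within a fixed Kullback-Leibler radius $\eta$ of the nominal one. If the inputs of the runs are i.i.d., from any sampling distribution, order $k^2$ runs are needed to reach a small fixed accuracy. If the runs share a random low-dimensional sketch, $O(\delta^{-\sigma^2-31})$ runs estimate the global worst-case value to accuracy $\delta$ in every dimension. Here $\sigma^2$ is the largest variance ratio in the ambiguity set, and the implied constant depends only on $\eta$. No procedure achieves an exponent below $\sigma^2$ uniformly in $k$. The enlarged convex problem, by comparison, requires exponentially many runs in $1/\delta$. The upper bound also covers probabilities and, with the error measured in the confidence level, value-at-risk.

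## 1 Introduction

A simulation model turns a random input $\xi\in\Re^k$ into an output $H(\xi)$. The function $H$ can be evaluated but is otherwise unknown, and the distribution of $\xi$ is known only approximately. Robust simulation (RS) responds by reporting the worst value of a performance measure over an ambiguity set of input distributions.

Hu et al. (2012) let the mean and covariance of a multivariate normal input vary. Hu and Hong (2015) pointed out two difficulties with such parametric sets. The objective is not concave, so local search need not find the worst case. The likelihood ratio (LR) used to evaluate it may also have infinite variance. Building on Ben-Tal et al. (2013), they replaced the parametric confidence region by the ball of all distributions within the same divergence. The resulting problem is convex, and its value is an upper bound on the parametric one.

This leaves a basic question unanswered. *How many simulation runs does the parametric worst case need, and does convexification save any?* The normal family has $k(k+3)/2$ parameters, so one might expect the effort to grow at least quadratically in $k$.

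We answer the question for the Kullback-Leibler (KL) divergence, a fixed radius $\eta$, and outputs in $[0,1]$. The quadratic growth is real for i.i.d. runs, whichever sampling distribution is used (Theorem 3). It disappears when the runs are suitably dependent. We show that restricting a slightly smoothed model to a random subspace nearly preserves its parametric worst case. The dimension of the subspace does not depend on $k$ or $H$ (Theorem 1). This yields an estimator whose budget is polynomial in the inverse accuracy (Theorem 2), and we determine the best dimension-free exponent up to an absolute additive constant (Theorem 4). The convex problem has no polynomial budget (Proposition 2). Thus, at high accuracy, convexification increases the number of runs required.

Several approaches to non-convex RS are available. Lam (2016) derived expansions for small radii, Ghosh and Lam (2019) developed a stochastic approximation method with local guarantees, and Shi et al. (2024) bounded the parametric worst case using RS together with ranking and selection. Li (2026) studied the sample complexity of the convex problem.

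The closest result that we know comes from property testing. De et al. (2021) estimate, with a number of queries independent of $k$, the best correlation between a black box and smooth functions of a bounded number of linear forms. The LR of a mean shift depends on one linear form, so dimension-free estimation for the mean alone is in the spirit of their theorem. A change of covariance may have full rank and be spread over all directions, and it then falls outside their class. We treat all such changes, with a polynomial budget.

Our proofs borrow several ideas. De et al. (2021) sample gradients of a smoothed function. Goldreich et al. (1998) and Alon et al. (2003) show that an optimizer on a random sample is nearly determined by a smaller sample. Eldan (2018) exploits gradients of low complexity. Gaps between random samples and chosen queries are known for testing halfspaces (Balcan et al. 2012).

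Our results have limitations. They concern the worst-case value, not the maximizing parameters. The budget counts simulation runs, and the final optimization is an exhaustive search whose size is independent of $k$ but large. The constants are too large to guide a practical choice of sample size.

We formulate the problem in Section 2, treat expectations in Section 3, and treat probability and value-at-risk (VaR) in Section 4. Section 5 gives the lower bounds and Section 6 concludes. All proofs are in the Appendix.

## 2 Parametric Robust Simulation Formulation

### 2.1 Two Ambiguity Sets

Suppose that the nominal distribution is a non-degenerate normal. After an affine change of variables it is $\gamma_k=N(0,I_k)$. Write $D(P\|Q)$ for the KL divergence and fix $\eta>0$. For a Borel function $H:\Re^k\to[0,1]$, define

$$V(H)=\max\{\mathrm E_P[H]: P\text{ normal},\ D(P\|\gamma_k)\le\eta\},\qquad \bar V(H)=\sup\{\mathrm E_P[H]: D(P\|\gamma_k)\le\eta\}.$$

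These are the worst cases over the KL versions of the sets $\mathrm{CR}_{p_\theta}$ and $\mathrm{CR}_p$ in Section 6 of Hu and Hong (2015). Best cases follow by replacing $H$ with $1-H$. We use the symbol $V$ in every dimension, always with the same $\eta$.

A *procedure* evaluates $H$ at $N$ points, possibly chosen randomly and adaptively, and returns an estimate. It has *accuracy* $\delta$ if, for every $H$, its error is at most $\delta$ with probability at least $2/3$.

Let $\sigma^2>1$ solve

$$\sigma^2-1-\log\sigma^2=2\eta .$$

This is the largest variance that a normal distribution in the ambiguity set can have in any direction. For instance, the portfolio example of Hu and Hong (2015) with 100 observations has $\eta\approx0.40$, so $\sigma^2\approx2.85$. Since this exceeds 2, the set contains LRs of infinite variance.

Throughout, $C$ and $c$ denote positive constants that depend only on $\eta$ and may change from line to line. A subscript indicates a further dependence.

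### 2.2 Natural Parameters

We write $\|\cdot\|$ for Euclidean and Frobenius norms, and $\|\cdot\|_p$ for $L^p$ norms. For a vector $g$ and a symmetric matrix $M$, let $w=(g,M)$, $\|w\|^2=\|g\|^2+\|M\|^2$, and

$$q_w(x)=g^{\mathrm T}x+x^{\mathrm T}Mx-\operatorname{tr}M .$$

If $M\prec I/2$, then $L_w=e^{q_w}/\mathrm E_{\gamma_k}[e^{q_w}]$ is the LR of $P_w=N(\mu,\Sigma)$, where $\Sigma=(I-2M)^{-1}$ and $\mu=\Sigma g$. Its divergence from $\gamma_k$ is

$$K(w)=\tfrac12\left(\|\mu\|^2+\operatorname{tr}\Sigma-k-\log\det\Sigma\right).$$

Otherwise we set $K(w)=\infty$. Let $\Theta_k=\{w:K(w)\le\eta\}$ and $J_F(w)=\mathrm E_{P_w}[F]$. Then $V(F)=\max_{w\in\Theta_k}J_F(w)$. The next proposition collects regularity properties that hold uniformly in the dimension.

**Proposition 1.** *There exist $r>1$ and $h>0$, depending only on $\eta$, such that (i)–(iii) hold in every dimension whenever $K(w)\le\eta+2$.*

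*(i) $cI\preceq\Sigma\preceq CI$ and $\|\mu\|+\|\Sigma-I\|+\|w\|\le C$. Moreover, $\|L_w\|_r\le\|e^{q_w}\|_r\le C$. If $K(w)\le\eta$, then $\|L_w\|_s\le C_s$ for every $1\le s<\sigma^2/(\sigma^2-1)$.*

*(ii) If $\|w'-w\|\le h$, then $|K(w')-K(w)|+\|L_{w'}-L_w\|_1\le C\|w'-w\|$.*

*(iii) $J_F(w)\le V(F)+C[K(w)-\eta]^+$ for every $F$ with values in $[0,1]$.*

*Furthermore, for every $w$, the map $s\mapsto K(sw)$ is nondecreasing and continuous from $[0,\infty)$ to $[0,\infty]$.*

## 3 Expectation Performance Measure

### 3.1 A Sketch of the Simulation Model

Fix $\varepsilon\in(0,1/2]$ and smooth the model by setting

$$G(x)=\mathrm E\left[H\left(\sqrt{1-\varepsilon}\,x+\sqrt\varepsilon\,\zeta\right)\right],\qquad\zeta\sim\gamma_k .$$

Let $X$ be a $k\times m$ matrix of independent standard normal entries. The *sketched model* has an $m$-dimensional input:

$$G_X(z)=G\left(Xz/\|z\|\right),\qquad z\in\Re^m\setminus\{0\}.$$

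It has its own parametric worst case $V(G_X)$, taken over normal distributions on $\Re^m$ within radius $\eta$ of $\gamma_m$. Our main structural result is that this value is close to the original one.

**Theorem 1.** *For every $k$, every Borel $H:\Re^k\to[0,1]$ and every $m\ge\varepsilon^{-15}$,*

$$\mathrm E\,|V(G_X)-V(H)|\le C\varepsilon .$$

The proof relates the two parameter spaces through the linear map

$$S_X(g,M)=\left(\frac{X^{\mathrm T}g}{\sqrt m},\ \frac{X^{\mathrm T}MX-(\operatorname{tr}M)I_m}{m}\right).\tag{1}$$

For a fixed $w$, the parameter $S_Xw$ has nearly the same divergence and performance as $w$. Hence the sketch does not miss the worst case.

The harder task is to show that the sketch does not create a spurious one, since its optimizer is chosen after $X$ is drawn. The optimality conditions express a regularized optimizer as an average of derivatives of $G_X$. A short sample approximates that average and reveals little information about $X$. We use the sample to build a parameter $w$ in the original space, and then treat $w$ as fixed.

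### 3.2 Solution Method

The sketched problem is small enough to be solved globally. We truncate the LR, as in Ionides (2008), and search over a net. Let $p=\max\{2,\sigma^2+1/2\}$.

**Sketched Robust Simulation**

**Step 0.** Set $m=\lceil\varepsilon^{-15}\rceil$ and $T=\varepsilon^{-(p-1)}$. Choose an $\varepsilon$-net $\mathcal N\subset\Theta_m$ of minimal size. Generate $X$.

**Step 1.** For $j=1,\dots,N$, generate independent $z_j\sim\gamma_m$ and $\zeta_j\sim\gamma_k$, and run the model at
$$\xi_j=\sqrt{1-\varepsilon}\,Xz_j/\|z_j\|+\sqrt\varepsilon\,\zeta_j .$$

**Output:** $\displaystyle\hat V(H)=\max_{\omega\in\mathcal N}\frac1N\sum_{j=1}^NH(\xi_j)\min\{L_\omega(z_j),T\}.$

**Theorem 2.** *For every $k$, every Borel $H:\Re^k\to[0,1]$ and every $N\ge\varepsilon^{-\sigma^2-31}$,*

$$\mathrm E\,|\hat V(H)-V(H)|\le C\varepsilon .$$

*In particular, $C\delta^{-\sigma^2-31}$ runs give accuracy $\delta\in(0,1)$ in every dimension.*

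**Remark 1.** Each $\xi_j$ has exactly the nominal distribution, and the design is not adaptive. It differs from an ordinary nominal study only through the common random numbers $X$. Generating the inputs takes $O(kmN)$ arithmetic operations, and the cost of the search does not depend on $k$.

## 4 Probability and Value-at-Risk Performance Measures

Theorem 2 applies to probabilities by taking $H$ to be an indicator. Now let $H$ be any real-valued Borel loss, not necessarily bounded. Define

$$V_u(\beta)=\sup_{w\in\Theta_k}\mathrm{VaR}_{1-\beta,P_w}(H(\xi)),\qquad \hat V_u(\beta)=\inf\left\{t:\hat V(\mathbb 1_{\{H>t\}})\le\beta\right\},$$

where all thresholds $t$ use the same runs.

**Corollary 1.** *If $N\ge\varepsilon^{-\sigma^2-31}$ and $0<\delta<\min\{\beta,1-\beta\}$, then*

$$\Pr\left\{V_u(\beta+\delta)\le\hat V_u(\beta)\le V_u(\beta-\delta)\right\}\ge1-C\varepsilon/\delta .$$

## 5 Lower Bounds on Simulation Effort

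### 5.1 Independent Runs

One might hope to replace the sketch by a well-chosen importance sampling distribution. The next theorem rules this out.

**Theorem 3.** *There exist $\delta_0>0$ and $k_0$, depending only on $\eta$, with the following property. Let $k\ge k_0$ and let $Q$ be any distribution on $\Re^k$. Every procedure that evaluates $H$ at $N$ i.i.d. draws from $Q$ and has accuracy $\delta_0$ for $V$ satisfies $N\ge ck^2$. Conversely, $Ck^2\delta^{-\sigma^2-1}$ i.i.d. draws from $\gamma_k$ give accuracy $\delta\in(0,1)$.*

### 5.2 Arbitrary Runs

The term $\sigma^2$ in the exponent of Theorem 2 cannot be reduced.

**Theorem 4.** *Let $s<\sigma^2$. For every sufficiently small $\delta$, and every $k$ sufficiently large in terms of $\delta$, each procedure with accuracy $\delta$ for $V$ satisfies $N\ge\delta^{-s}$.*

The best dimension-free exponent therefore lies in $[\sigma^2,\sigma^2+31]$, and it is $2\eta+\log\eta+O(1)$ as $\eta\to\infty$. For comparison we record an elementary bound for the convex problem. Lower bounds of this type for nominal samples appear in Li (2026).

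**Proposition 2.** *For every $k$ and $\delta<1/3$, each procedure with accuracy $\delta$ for $\bar V$ satisfies $N\ge\lfloor e^{\eta/(3\delta)}\rfloor/3$.*

## 6 Conclusions

For normal inputs, bounded outputs and a fixed KL radius, the global parametric worst-case value can be estimated with a polynomial budget that does not depend on the dimension. This is possible despite non-convexity and infinite LR variance, but not with i.i.d. runs. The convex formulation remains useful: it protects against non-normal inputs and is easy to optimize. At high accuracy, however, it needs far more runs in the worst case.

We have not determined the exact exponent or the best sketch dimension. Our proof also uses the KL optimality conditions, so other $\phi$-divergences will require a further argument.

## A Appendix

### A.1 Standard Inequalities

We use the following facts. Their constants do not depend on the dimension.

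**(F1)** A scalar- or vector-valued polynomial $f$ of degree at most two in standard normal variables satisfies $\|f\|_p\le(p-1)\|f\|_2$ for $p\ge2$ (Janson 1997, Chapter 5). In particular, $\|q_w\|_p\le C_p\|w\|$. Also, if $a$ is uniform on the unit sphere of $\Re^m$ and $W$ is a fixed matrix, then $\|Wa\|_p\le C_p\|W\|/\sqrt m$.

**(F2)** A smooth integrable function $f$ of a standard normal vector satisfies $\mathrm E|f-\mathrm Ef|\le\sqrt{\pi/2}\,\mathrm E\|\nabla f\|$ (Pisier 1986).

**(F3)** Any distribution $P$ can be coupled with the standard normal $\gamma$ so that the mean squared distance is at most $2D(P\|\gamma)$ (Talagrand 1996).

**(F4)** For $f\ge0$, $\mathrm E_P[f]\le D(P\|Q)+\log\mathrm E_Q[e^f]$. This is the Donsker–Varadhan inequality.

**(F5)** The Ornstein–Uhlenbeck semigroup $e^{t\mathcal L}$, where $\mathcal Lf=\operatorname{tr}\nabla^2f-x^{\mathrm T}\nabla f$, satisfies $\|\mathcal Le^{t\mathcal L}f\|_p\le C_pt^{-1}\|f\|_p$ for $1<p<\infty$. This is Cauchy's estimate applied to the analyticity theorem of Stein (1970, Chapter III, Theorem 1).

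Let $r^*=r/(r-1)$. By Proposition 1(i) and Hölder's inequality,

$$\mathrm E_{P_w}|f|\le C\|f\|_{r^*}\quad\text{whenever }K(w)\le\eta+2 .\tag{2}$$

### A.2 Proof of Proposition 1

*Proof.* Let $\lambda_i$ be the eigenvalues of $\Sigma$. Then $2K(w)=\|\mu\|^2+\sum_i(\lambda_i-1-\log\lambda_i)$. The $\lambda_i$ therefore lie in a fixed compact subinterval of $(0,\infty)$, on which $\lambda-1-\log\lambda\ge c(\lambda-1)^2$. This bounds $\|\mu\|$ and $\|\Sigma-I\|$. The map $(\mu,\Sigma)\mapsto w=(\Sigma^{-1}\mu,(I-\Sigma^{-1})/2)$ is Lipschitz on $\{\|\mu\|\le C,\ \Sigma\succeq cI\}$, so $\|w\|\le C$.

Next, let

$$\psi(w)=\log\mathrm E[e^{q_w}]=\tfrac12g^{\mathrm T}(I-2M)^{-1}g-\tfrac12\log\det(I-2M)-\operatorname{tr}M .$$

Jensen's inequality gives $\psi\ge0$. If $I-2M\succeq bI$ with $b>0$, the formula gives $\psi(w)\le C_b\|w\|^2$. Since $I-2sM=s\Sigma^{-1}-(s-1)I$, applying this to $sw$ proves the moment bounds in (i).

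If $h$ is small, the bound on $\|L\|_r$ persists along the segment from $w$ to $w'$. The derivatives of $K$ and $L$ at $w$ in a direction $e$ are $\mathrm{Cov}_{P_w}(q_w,q_e)$ and $L_w(q_e-\mathrm E_{P_w}q_e)$. By Hölder's inequality and (F1), the first, and the $L^1$ norm of the second, are at most $C\|e\|$ along the segment. This proves (ii).

For (iii), suppose $K(w)>\eta$ and multiply $(\mu,\Sigma-I)$ by $\eta/K(w)$. The divergence is convex in $(\mu,\Sigma)$, so the new parameter is in $\Theta_k$. It lies within $C(K(w)-\eta)$ of $w$. Apply (ii) if this distance is at most $h$; otherwise (iii) is trivial.

Finally, the derivative of $K(sw)$ in $s$ is $s\,\mathrm{Var}_{P_{sw}}(q_w)\ge0$. If $s$ approaches a finite endpoint of the domain, an eigenvalue of the covariance diverges and $K(sw)\to\infty$. □

### A.3 Two Lemmas

**Lemma 1.** *The function $G$ is smooth, with $\|\nabla G\|\le\varepsilon^{-1/2}$ and $\|\nabla^2G\|\le\sqrt2/\varepsilon$ everywhere. Moreover, $\|\mathcal LG\|_p\le C_p/\varepsilon$ for $1<p<\infty$, and $|V(G)-V(H)|\le C\varepsilon$.*

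*Proof.* Let $b=\sqrt{(1-\varepsilon)/\varepsilon}$. Differentiating the normal density gives $\nabla G=b\,\mathrm E[H\zeta]$ and $\nabla^2G=b^2\,\mathrm E[H(\zeta\zeta^{\mathrm T}-I)]$. Pairing these with a unit vector and a unit symmetric matrix, and using Cauchy–Schwarz, gives the first two bounds. Since $G=e^{t\mathcal L}H$ with $t=-\frac12\log(1-\varepsilon)\ge\varepsilon/2$, the third follows from (F5).

For $w\in\Theta_k$ we have $J_G(w)=J_H(w')$, where $P_{w'}=N(\sqrt{1-\varepsilon}\,\mu,\ I+(1-\varepsilon)(\Sigma-I))$. As $\|w'-w\|\le C\varepsilon$, Proposition 1(ii) gives the last bound. □

For $K(w)\le\eta+1$, define

$$\operatorname{err}(X,w)=\min\left\{1,\ |K(S_Xw)-K(w)|+|J_{G_X}(S_Xw)-J_G(w)|\right\},$$

with value 1 when $K(S_Xw)=\infty$.

**Lemma 2.** *For every fixed $w$ with $K(w)\le\eta+1$ and every $m$, $\mathrm E[\operatorname{err}(X,w)]\le C(\varepsilon m)^{-1/2}$.*

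*Proof.* Write $q=q_w$ and $\omega=S_Xw=(g',M')$. Let $z\sim\gamma_m$ be independent of $X$, and put $a=z/\|z\|$ and $R=\|z\|/\sqrt m$. Then $Xa\sim\gamma_k$ is independent of $R$, and

$$q_\omega(z)=R\,g^{\mathrm T}Xa+R^2\left((Xa)^{\mathrm T}MXa-\operatorname{tr}M\right)-\operatorname{tr}M' .$$

The variable $\operatorname{tr}M'$ is centered with variance $2\|M\|^2/m$. Also $|R-1|\le|R^2-1|$, and $R^2-1$ is centered with variance $2/m$. By (F1),

$$\|q_\omega(z)-q(Xa)\|_p\le C_p\,m^{-1/2}.\tag{3}$$

Next, let $f$ be smooth with $f,\nabla f\in L^{r_1}(\gamma_k)$, where $r_1=(1+r)/2$. The derivative of $X\mapsto\mathrm E_a[f(Xa)]$ in a unit direction $W$ is $\mathrm E_a[\nabla f(Xa)^{\mathrm T}Wa]$. By Hölder's inequality and (F1), it is at most $Cm^{-1/2}(\mathrm E_a\|\nabla f(Xa)\|^{r_1})^{1/r_1}$. Hence (F2) gives

$$\mathrm E_X\left|\mathrm E_a[f(Xa)]-\mathrm E_{\gamma_k}[f]\right|\le Cm^{-1/2}\|\nabla f\|_{r_1}.\tag{4}$$

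Let $(f_0,f_1,f_2)=(1,q,G)$ and $(\tilde f_0,\tilde f_1,\tilde f_2)=(1,q_\omega,G_X)$. For $s\in[0,1]$, put

$$A_j(s)=\mathrm E_{\gamma_k}[f_je^{sq}],\qquad B_j(s)=\mathrm E_a[(f_je^{sq})(Xa)],\qquad\tilde A_j(s)=\mathrm E_{\gamma_m}[\tilde f_je^{sq_\omega}].$$

We first compare $B_j$ with $A_j$. Bound $\sup_s|B_j-A_j|$ by its value at zero plus the integral of the absolute derivative, and apply (4) to $f_j$ and $f_jqe^{sq}$. The gradients of these functions are at most

$$C(1+q^2)(\|\nabla q\|+\|\nabla G\|)(1+e^q),$$

whose $L^{r_1}$ norm is at most $C\varepsilon^{-1/2}$. Thus $\mathrm E\sup_s|B_j-A_j|\le C(\varepsilon m)^{-1/2}$.

We next compare $\tilde A_j$ with $B_j$ at those $s$ for which $K(s\omega)\le\eta+2$. Writing $q$ for $q(Xa)$, we have

$$|\tilde A_j(s)-B_j(s)|\le\mathrm E_z\left[|q_\omega-q|(1+|q|)(e^{sq}+e^{sq_\omega})\right]\le\big\|(q_\omega-q)(1+|q|)\big\|_{L^{r^*}(z)}\left(C+\|e^q\|_{L^r(z)}\right).$$

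The last expression does not involve $s$. By (3) and Hölder's inequality, its mean is at most $Cm^{-1/2}$.

Now $K(sw)=sA_1/A_0-\log A_0$ and $J_G(sw)=A_2/A_0$, and the same formulas hold in the sketch. Moreover, $A_0,\tilde A_0\ge1$ and $|A_1|,|A_2|\le C$. So there is a random variable $\Delta$ with $\mathrm E\Delta\le C(\varepsilon m)^{-1/2}$ such that

$$|K(s\omega)-K(sw)|+|J_{G_X}(s\omega)-J_G(sw)|\le\Delta$$

for all $s\in[0,1]$ with $K(s\omega)\le\eta+2$.

If $\Delta<1$, no such $s$ can have $K(s\omega)=\eta+2$, because $K(sw)\le\eta+1$. By continuity, $K(\omega)<\eta+2$, and we may take $s=1$. □

### A.4 Proof of Theorem 1

*Proof.* We may assume that $\varepsilon$ is small in terms of $\eta$. Call a random variable $e\ge0$ *negligible* if $\mathrm E\min\{1,e\}\le C\varepsilon$. Constant multiples and sums of a fixed number of negligible variables are negligible. By Lemma 1, it suffices to show that $|V(G_X)-V(G)|$ is negligible.

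Apply Lemma 2 to a maximizer of $J_G$ over $\Theta_k$. Together with Proposition 1(iii), it shows that $[V(G)-V(G_X)]^+$ is negligible. We prove the other direction in six steps. Write $u=G_X$, $n=\lceil\varepsilon^{-6}\rceil$ and $m'=m-n\ge m/2$.

**Step 1: Optimality conditions.** Let $\omega^*=(g^*,M^*)$ be a maximizer of $J_u-\varepsilon K$ over the compact set $\Theta_m$, chosen measurably in $X$. Write $P^*=P_{\omega^*}=N(\mu,\Sigma)$. Then

$$V(u)\le J_u(\omega^*)+\varepsilon\eta .$$

In the coordinates $(\mu,\Sigma)$, the constraint is convex and strictly feasible. The gradient of $K$ is $(\mu,M^*)$ and that of $J_u$ is $\mathrm E_{P^*}[(\nabla u,\frac12\nabla^2u)]$. The integrations by parts used here are valid because $u$ is smooth off the origin and homogeneous of degree zero, and $m\ge3$. The Karush–Kuhn–Tucker conditions give a number $\alpha\ge\varepsilon$ with

$$\mathrm E_{P^*}[\nabla u]=\alpha\mu,\qquad\mathrm E_{P^*}[\nabla^2u]=2\alpha M^* .$$

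We have $g^*=\mu-2M^*\mu$. Another integration by parts gives $\mathrm E_{P^*}[\nabla^2u]\,\mu=\mathrm E_{P^*}[g^{*\mathrm T}(z-\mu)\,\nabla u]$. Therefore

$$\alpha\,\omega^*=\mathrm E_{P^*}\left[\left(\chi(z)\nabla u(z),\ \tfrac12\nabla^2u(z)\right)\right],\qquad\chi(z)=1-g^{*\mathrm T}(z-\mu).\tag{5}$$

Under $P^*$, the variable $\chi$ is normal with mean 1 and variance at most $C$.

**Step 2: Sampling the optimizer.** Given $X$, draw i.i.d. triples $Z=(z_i,t_i,t_i')_{i\le n}$ as follows. First draw $z_i\sim P^*$. Then draw $(t_i,t_i')$ from the normal distribution with mean $(\varepsilon/\alpha)(\chi(z_i),1/2)$ and identity covariance. By (5),

$$\hat\omega=\frac1{\varepsilon n}\sum_{i=1}^n\left(t_i\nabla u(z_i),\ t_i'\nabla^2u(z_i)\right)$$

has conditional mean $\omega^*$.

To bound its variance, put $a=z/\|z\|$, $\Pi_a=I-aa^{\mathrm T}$, $y=Xa$, $v=\nabla G(y)$, $B=\nabla^2G(y)$ and $d=\Pi_aX^{\mathrm T}v$. The chain rule, with $v^{\mathrm T}y=\operatorname{tr}B-\mathcal LG(y)$, gives

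$$\nabla u(z)=\frac d{\|z\|},\qquad\nabla^2u(z)=\frac{\Pi_aX^{\mathrm T}BX\Pi_a-(\operatorname{tr}B)\Pi_a+\mathcal LG(y)\Pi_a-ad^{\mathrm T}-da^{\mathrm T}}{\|z\|^2}.\tag{6}$$

Suppose first that $z\sim\gamma_m$ is independent of $X$. Given $z$, the vector $y$ is standard normal and independent of $X\Pi_a$. Hence, given $(z,y)$,

$$\mathrm E\|d\|^2=(m-1)\|v\|^2,\qquad\mathrm E\left\|\Pi_aX^{\mathrm T}BX\Pi_a-(\operatorname{tr}B)\Pi_a\right\|^2=m(m-1)\|B\|^2 .$$

Also, $\sqrt m/\|z\|$ has $L^p$ norm at most $C_p$ when $m\ge2p$. By (F1) and Lemma 1, each of $\nabla u(z)$, $\nabla^2u(z)$ and $\mathcal LG(y)$ has $L^p$ norm at most $C_p/\varepsilon$.

Applying (2) conditionally on $X$, and then Jensen's inequality, transfers these bounds to $z=z_i$. Only finitely many values of $p$, depending on $\eta$, are needed. It follows that

$$\mathrm E\|\hat\omega-\omega^*\|^2\le C\varepsilon^{-4}/n\le C\varepsilon^2 .\tag{7}$$

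**Step 3: A parameter in the original space.** Choose, as a measurable function of $z_1,\dots,z_n$, an $m\times m'$ matrix $U$ whose columns are an orthonormal basis of $\{z_1,\dots,z_n\}^\perp$. Put $\Pi=UU^{\mathrm T}$ and $Y=XU$. For $\omega=(g,M)$, write $\omega^U=(U^{\mathrm T}g,U^{\mathrm T}MU)$.

Let $y_i,v_i,B_i$ be the quantities of Step 2 at $z_i$. Since $U^{\mathrm T}z_i=0$, equation (6) gives the exact identity

$$\hat\omega^U=S_Yw+(0,\lambda I_{m'}),$$

where $S_Y$ is defined by (1) with $m'$ in place of $m$, and

$$w=\frac1{\varepsilon n}\sum_{i=1}^n\left(\frac{t_i\sqrt{m'}\,v_i}{\|z_i\|},\ \frac{t_i'\,m'B_i}{\|z_i\|^2}\right),\qquad\lambda=\frac1{\varepsilon n}\sum_{i=1}^n\frac{t_i'\,\mathcal LG(y_i)}{\|z_i\|^2}.$$

The bounds of Step 2 give $\mathrm E\|w\|^2\le C\varepsilon^{-4}$ and $\mathrm E\|\lambda I_{m'}\|\le C\varepsilon^{-2}m^{-1/2}$. With (7), this shows that $\|\omega^{*U}-S_Yw\|$ is negligible.

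**Step 4: Decoupling.** Let the *reference law* make all entries of $(X,Z)$ independent and standard normal. The KL divergence of the actual law from the reference law is

$$n\,\mathrm E\left[K(\omega^*)+\tfrac12(\varepsilon/\alpha)^2\left(\chi(z_1)^2+\tfrac14\right)\right]\le Cn .\tag{8}$$

Let $\mathcal F$ be the $\sigma$-field generated by $Z$ and $X(I-\Pi)$. Each $y_i$ is $\mathcal F$-measurable, and hence so is $w$. Under the reference law, $Y$ is standard normal and independent of $\mathcal F$. By the chain rule, the conditional law of $Y$ given $\mathcal F$ has mean divergence at most $Cn$ from the standard normal law.

Apply (F3) conditionally on $\mathcal F$. On an enlarged probability space we obtain a standard normal matrix $Y'$, independent of $\mathcal F$, such that $\Gamma=Y-Y'$ satisfies $\mathrm E\|\Gamma\|^2\le Cn$. Writing $w=(g,M)$,

$$\|S_Yw-S_{Y'}w\|\le\frac{\|g\|\,\|\Gamma\|}{\sqrt{m'}}+\frac{2\|MY'\|\,\|\Gamma\|}{m'}+\frac{\|M\|\,\|\Gamma\|^2}{m'} .$$

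By independence, $\mathrm E\|MY'\|^2=m'\,\mathrm E\|M\|^2$. So the first two terms have mean at most $C\varepsilon^{-2}\sqrt{n/m}\le C\varepsilon$. The third is negligible by $\min\{1,x\}\le\sqrt x$ and Cauchy–Schwarz. Setting $\omega'=S_{Y'}w$, we conclude that

$$\|\omega^{*U}-\omega'\|\ \text{ is negligible.}\tag{9}$$

**Step 5: Removing the sampled directions.** For every unit vector $e$ that is fixed given $X$, we claim that

$$\mathrm E\left[\|(I-\Pi)e\|^2\mid X\right]\le Cn/m .\tag{10}$$

Let $e_1,\dots,e_n$ be the Gram–Schmidt vectors of $z_1,\dots,z_n$, so that $\|(I-\Pi)e\|^2=\sum_i(e^{\mathrm T}e_i)^2$. Condition on $z_1,\dots,z_{i-1}$. If $z_i$ were standard normal, $e_i$ would be uniform on the unit sphere of a subspace of dimension at least $m/2$. Thus (F1) and (2) give $\mathrm E(e^{\mathrm T}e_i)^2\le C/m$, which proves (10).

Let $\omega^\circ=(\Pi g^*,\Pi M^*\Pi)$. Applying (10) to $g^*$ and to the columns of $M^*$ gives

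$$\mathrm E\|\omega^*-\omega^\circ\|^2\le Cn/m .\tag{11}$$

Note that $K(\omega^\circ)=K(\omega^{*U})$, and that $U^{\mathrm T}z\sim P_{\omega^{*U}}$ when $z\sim P_{\omega^\circ}$.

Now draw a further $z\sim P^*$, conditionally independent of $(Z,Y')$ given $X$. Put $a=z/\|z\|$ and $b=U^{\mathrm T}z/\|U^{\mathrm T}z\|$. Let $\theta\in(0,\pi/2)$ be the angle between $a$ and $Ub$. Since $\sin\theta=\|(I-\Pi)a\|$, applying (10) conditionally on $z$ gives $\mathrm E\theta^2\le Cn/m$. Define

$$W=\frac{G(Yb)-G(Xa)}{\theta}=\frac1\theta\int_0^\theta\nabla G(Xa_t)^{\mathrm T}X\dot a_t\,dt,$$

where $a_t$ is the unit-speed great-circle path from $a$ to $Ub$.

Extend the reference law by an independent standard normal $z$. Under this law, given $(Z,z)$, the vectors $Xa_t$ and $X\dot a_t$ are independent and standard normal. Jensen's inequality and Lemma 1 then bound the reference mean of $e^{\varepsilon W^2/4}$ by $\sqrt2$. Adding $z$ increases (8) by at most $\eta$. So (F4) gives $\mathrm EW^2\le Cn/\varepsilon$ under the actual law, and therefore

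$$\mathrm E|G(Yb)-G(Xa)|\le(\mathrm E\theta^2\,\mathrm EW^2)^{1/2}\le Cn(\varepsilon m)^{-1/2}\le C\varepsilon .$$

By Lemma 1, (2) and (F1), we also have

$$\mathrm E|G(Yb)-G(Y'b)|\le\varepsilon^{-1/2}\,\mathrm E\|\Gamma b\|\le C\sqrt{n/(\varepsilon m)}\le C\varepsilon .$$

Taking conditional expectations given $(X,Z,Y')$ shows that

$$\Big|J_u(\omega^*)-\int G_{Y'}(U^{\mathrm T}z)\,dP^*(z)\Big|\ \text{ is negligible.}\tag{12}$$

Apply Proposition 1(ii) twice, from $\omega^*$ to $\omega^\circ$ and from $\omega^{*U}$ to $\omega'$. By Step 1, (9), (11) and (12), there is a negligible $\Delta_1$ such that, on $\{\Delta_1<1\}$,

$$K(\omega')\le\eta+\Delta_1,\qquad V(u)\le J_{G_{Y'}}(\omega')+\Delta_1 .\tag{13}$$

Here $\Delta_1$ is a sufficiently large multiple of the sum of the errors, so that $\Delta_1<1$ ensures the hypotheses of Proposition 1(ii).

**Step 6: Feasibility.** Let $s$ be the largest number in $[0,1]$ with $K(sw)\le\eta+1$. The parameter $sw$ is $\mathcal F$-measurable. Applying Lemma 2 conditionally on $\mathcal F$ shows that $\Delta_2=\operatorname{err}(Y',sw)$ is negligible.

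Suppose that $\Delta_1+\Delta_2<1$. If $s<1$, then $K(sw)=\eta+1$, and so

$$K(s\omega')\ge\eta+1-\Delta_2>\eta+\Delta_1\ge K(\omega').$$

This contradicts the monotonicity in Proposition 1. Hence $s=1$, and (13) gives

$$K(w)\le\eta+\Delta_1+\Delta_2,\qquad V(u)\le J_G(w)+\Delta_1+\Delta_2 .$$

By Proposition 1(iii), $V(u)\le V(G)+C(\Delta_1+\Delta_2)$. This inequality is trivial when $\Delta_1+\Delta_2\ge1$. Thus $[V(u)-V(G)]^+$ is negligible. □

### A.5 Proof of Theorem 2

*Proof.* Let $s=p/(p-1)$. Then $s\le2$, $s<\sigma^2/(\sigma^2-1)$ and $T^{1-s}=\varepsilon$. For $\omega\in\Theta_m$, Proposition 1(i) gives

$$\mathrm E\left[L_\omega\mathbb 1_{\{L_\omega>T\}}\right]\le C\varepsilon,\qquad\mathrm E\left[\min\{L_\omega,T\}^2\right]\le CT^{2-s}=CT\varepsilon .$$

Given $X$, the summands in $\hat V$ are therefore i.i.d., lie in $[0,T]$, have variance at most $CT\varepsilon$, and have mean within $C\varepsilon$ of $J_{G_X}(\omega)$.

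The set $\Theta_m$ lies in a ball of radius $C$ in dimension $m(m+3)/2$. Hence $\ell=\log(2|\mathcal N|)\le Cm^2\log(1/\varepsilon)$. Bernstein's inequality and a union bound show that the largest deviation of a sample mean over $\mathcal N$ has expectation at most

$$C\left(\sqrt{T\varepsilon\ell/N}+T\ell/N\right).$$

Since $p<\sigma^2+1$,

$$T\ell/N\le C\varepsilon\cdot\varepsilon^{\sigma^2+1-p}\log(1/\varepsilon)\le C\varepsilon .$$

Restricting to the net changes the maximum by at most $C\varepsilon$, by Proposition 1(ii). Thus $\mathrm E|\hat V(H)-V(G_X)|\le C\varepsilon$. Theorem 1 gives the first assertion, and Markov's inequality gives the second. □

### A.6 Proof of Corollary 1

*Proof.* Let $\pi(t)=V(\mathbb 1_{\{H>t\}})$, and let $\hat\pi(t)$ be its estimate. Then $V_u(\beta)\le t$ if and only if $\pi(t)\le\beta$. The values of $V_u$ are finite by (2).

At $t=V_u(\beta-\delta)$, Theorem 2 gives $\Pr\{\hat\pi(t)>\beta\}\le C\varepsilon/\delta$. For each $t<V_u(\beta+\delta)$, it gives $\Pr\{\hat\pi(t)\le\beta\}\le C\varepsilon/\delta$. Since $\hat\pi$ is nonincreasing, the latter events increase with $t$, and their union is $\{\hat V_u(\beta)<V_u(\beta+\delta)\}$. Adding the two bounds proves the result. □

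### A.7 Proof of Theorem 3

*Proof.* For the upper bound, apply the argument of Appendix A.5 directly to $H$, with $m=k$ and nominal draws. For the lower bound we use the second-moment method.

**Step 1: The alternatives.** Let $n=\lfloor k/2\rfloor$, and let $x',x''\in\Re^n$ be the first two blocks of $x$. For $O\in SO(n)$, put

$$\kappa_O(x)=\cos\left(x'^{\mathrm T}Ox''/\sqrt n\right),\qquad\bar\kappa=\mathrm E_O[\kappa_O],\qquad f_O=(\bar\kappa-\kappa_O)/4,$$

where $\mathrm E_O$ is the Haar average. Note that $|f_O|\le1/2$.

Let $t=\min\{1,\sqrt\eta\}$. Let $P_O$ be the centered normal distribution with covariance equal to the identity except that $\mathrm E[x'x''^{\mathrm T}]=tO/\sqrt n$. For $n\ge2$, its divergence is $-\frac n2\log(1-t^2/n)\le\eta$.

Under $P_O$, the central limit theorem gives $x'^{\mathrm T}Ox''/\sqrt n\Rightarrow N(t,1)$. Also, $\bar\kappa(x)=\mathrm E_a[\cos(\|x'\|\|x''\|a_1/\sqrt n)]$ for a uniform unit vector $a\in\Re^n$, and this tends to $e^{-1/2}$ in probability. Hence $\mathrm E_{P_O}[f_O]$, which does not depend on $O$, tends to

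$$\Delta_0=e^{-1/2}(1-\cos t)/4>0 .$$

Set $\delta_0=\Delta_0/10$.

Let $\varrho$ be the density with respect to $\gamma_k$ of the absolutely continuous part of $Q$. Let $A$ be the set $\{\varrho\le\Lambda\}$, with a null set carrying the singular part removed. Then $\gamma_k(A^c)\le1/\Lambda$. By (2), we can choose $\Lambda\ge1$, depending only on $\eta$, so that $P_O(A^c)\le\Delta_0/4$ for all $O$. For large $k$ it follows that

$$V(\tfrac12+\mathbb 1_Af_O)\ge\tfrac12+5\delta_0 .$$

**Step 2: Reduction to a testing problem.** Under the null hypothesis let $f=0$. Under the alternative let $f=f_O$, with $O$ Haar distributed. Partition $\Re^k$ into small cubes and give each cube an independent uniform variable. Set $H=1/2$ outside $A$. For $x\in A$, let $H(x)$ be the indicator that the variable of its cube is at most $1/2+f(x)$.

Let the cubes shrink, with $k$ and $N$ fixed. For each $w$, the conditional variance of $J_H(w)$ given $f$ is at most the largest $P_w$-mass of a cube, which tends to zero. A finite net of $\Theta_k$ and Proposition 1(ii) then give $V(H)\to V(\frac12+\mathbb 1_Af)$ in probability. Moreover, the draws that fall in $A$ occupy distinct cubes with probability tending to one.

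In the limit, therefore, a draw $x\in A$ returns an independent Bernoulli label with mean $1/2+f(x)$. A procedure of accuracy $\delta_0$ forces the total variation distance between the null and alternative laws of the data to be at least $1/3$.

These data can be generated from a stream of draws from $\gamma_k$ that carry Bernoulli$(1/2+f)$ labels. With probability $Q(A^c)$, draw from $Q(\cdot\mid A^c)$ and return $1/2$. Otherwise, use rejection sampling on the stream with acceptance probability $\mathbb 1_A\varrho/\Lambda$. The expected number of stream elements used is at most $\Lambda N$. By Markov's inequality, the two laws of $N'=\lceil100\Lambda N\rceil$ stream elements have total variation distance at least $1/4$. Their $\chi^2$-divergence is then at least $1/4$.

**Step 3: The second moment.** Let $O,O'$ be independent and Haar distributed, and use the inner product of $L^2(\gamma_k)$. Then

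$$1+\chi^2=\mathrm E\left(1+4\langle f_O,f_{O'}\rangle\right)^{N'}\le\mathrm E\exp\left(4N'\langle f_O,f_{O'}\rangle\right).\tag{14}$$

Put $U=O^{\mathrm T}O'$. Since $\mathrm E_{\gamma_k}\cos(x'^{\mathrm T}Bx'')=\det(I+B^{\mathrm T}B)^{-1/2}$, we have

$$\langle\kappa_O,\kappa_{O'}\rangle=F(U):=\frac12\sum_\pm\det\left(I+\frac{2I\pm(U+U^{\mathrm T})}n\right)^{-1/2}.$$

Consequently, $16\langle f_O,f_{O'}\rangle=F(U)-\mathrm EF(U)$.

Factor $1+2/n$ out of each matrix and expand the log-determinant to second order. Uniformly in $U$, this gives

$$F(U)=F_n\cosh\left(\frac{\operatorname{tr}U}{n+2}\right)\exp\left(\frac{\operatorname{tr}(U^2)}{2(n+2)^2}\right)\left(1+O(n^{-2})\right),$$

where $F_n=(1+2/n)^{-n/2}e^{n/(2(n+2)^2)}$ is bounded. With $R=1+(\operatorname{tr}U)^2+|\operatorname{tr}(U^2)|$, we obtain

$$|\langle f_O,f_{O'}\rangle|\le C(R+\mathrm ER)/n^2 .$$

A function on $SO(n)$ with Frobenius Lipschitz constant $b$ deviates from its mean by more than $x$ with probability at most $2\exp(-(n-2)x^2/(24b^2))$ (Meckes 2019, Theorem 5.17). For $n\ge3$, the functions $\operatorname{tr}U$ and $\operatorname{tr}(U^2)$ have means 0 and 1, and Lipschitz constants $\sqrt n$ and $2\sqrt n$. Thus $\mathrm E[e^{cR}]\le C$ uniformly in $n$.

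By Jensen's inequality, the right-hand side of (14) is below $5/4$ whenever $N'/n^2$ is below a sufficiently small constant. Step 2 excludes this, so $N\ge ck^2$. □

### A.8 Proofs of Theorem 4 and Proposition 2

Both proofs use the same observation. Suppose that a random function $H$ always has worst-case value at least $3\delta$, and that $\Pr\{H(x)\ne0\}\le\kappa$ at every fixed $x$. Run a procedure of accuracy $\delta$ on $H$ and on the zero function, using the same internal random numbers. The two outputs coincide with probability at least $1-N\kappa$. The first is at least $2\delta$ with probability at least $2/3$, and the second is at most $\delta$ with probability at least $2/3$. Hence $N\kappa\ge1/3$.

*Proof of Theorem 4.* Choose $b>1$ with $s<\sigma^2/b^2$. Choose $t$ so that $\Pr\{N(0,\sigma^2)>t\}=4\delta$. For a uniformly random unit vector $v$, let

$$H(x)=\mathbb 1\{v^{\mathrm T}x>t,\ \|x\|\le b\sqrt k\}.$$

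The distribution $N(0,I+(\sigma^2-1)vv^{\mathrm T})$ has divergence $\eta$. Under it, $\|x\|\le b\sqrt k$ with probability tending to one. So $V(H)\ge3\delta$ for large $k$.

For a fixed unit vector $e$ and $y\ge0$, the spherical cap bound gives $\Pr\{v^{\mathrm T}e>y\}\le e^{-ky^2/2}$ (Ball 1997, Lemma 2.2). We may therefore take $\kappa=e^{-t^2/(2b^2)}$. Since $t^2\sim2\sigma^2\log(1/\delta)$ as $\delta\to0$, we obtain $N\ge1/(3\kappa)\ge\delta^{-s}$ for small $\delta$. □

*Proof of Proposition 2.* Partition $\Re^k$ into $\ell=\lfloor e^{\eta/(3\delta)}\rfloor$ sets of equal $\gamma_k$-measure. Let $H$ be the indicator of a uniformly chosen set $A$ of the partition. By convexity, the distribution $(1-3\delta)\gamma_k+3\delta\,\gamma_k(\cdot\mid A)$ has divergence at most $3\delta\log\ell\le\eta$. Thus $\bar V(H)\ge3\delta$, and we may take $\kappa=1/\ell$. □
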